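\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ps}{\mathbb{P}^*}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\uQ}{\overline{Q}}
\newcommand{\lQ}{\underline{Q}}

\title{\LARGE \bf A Step-Size Threshold for Q-Learning with LTL Surrogate Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objectives in Linear Temporal Logic (LTL) are often learned through a surrogate reward that discounts accepting states by $\gamma_B<1$ and leaves all other states undiscounted. Dynamic programming from zero converges for this reward. However, the same question for Q-learning has remained open, because the Bellman optimality equation can have many solutions.
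This work shows that on finite Markov decision processes the answer depends on the step size. Consider synchronous updates, step sizes $c/(k+k_0)$, and $\gamma_B$ close enough to $1$. If $(1-\gamma_B)c<1/2$, the greedy policy eventually maximizes the satisfaction probability, with probability tending to one as $k_0$ grows. If $(1-\gamma_B)c>1/2$, it fails almost surely on every reachability task in which the agent can stay forever among states whose optimal satisfaction probability is strictly between $0$ and $1$. On these tasks, the step sizes $k^{-\omega}$ with $1/2<\omega<1$ also fail almost surely, under any persistent exploration.
Finally, for step sizes $c/k$ with $c\le 1/8$ and any schedule that updates every entry infinitely often, Q-learning converges to the optimal action values with probability at least $1-4cn_P$. Here $n_P$ is the number of random transitions, and the bound does not depend on their probabilities.
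\end{abstract}

\section{Introduction}

Many tasks of autonomous systems, such as patrolling or visiting goals in order, can be written in linear temporal logic (LTL). When the environment is a Markov decision process (MDP) with known transitions, model checking finds a policy of maximal satisfaction probability by analyzing the end components of a product MDP \cite{baier,sickert}.

When the transitions are unknown, a common approach is to turn the objective into a surrogate reward and apply Q-learning \cite{hahn,bozkurt}. The reward of \cite{bozkurt} has a discount factor $\gamma_B$ for accepting states and a discount factor $\gamma$ for rejecting states. This work concerns the choice $\gamma=1$, also called eventual discounting \cite{voloshin}, under which a policy loses nothing by being slow.

With $\gamma=1$, the Bellman equation can have many solutions \cite{unique}. Xuan and Wang \cite{source} proved that, for a fixed policy, dynamic programming from zero still converges to the right one through a multi-step contraction. They asked whether this survives in value iteration and Q-learning, where the policy and its recurrent classes keep changing. For value iteration, it does by the classical theory of positive rewards \cite{puterman}.

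For Q-learning, the existing results leave the question open. The classical theorems need discounting or a shortest-path assumption that excludes cost-free loops \cite{watkins,tsitsiklis}, and the recent theorem of \cite{chang} excludes nontrivial end components. Results on nonexpansive iterations give convergence to some fixed point, which may depend on the run \cite{bravo,yu}. The danger of a wrong fixed point is pointed out in \cite{cosafe,baldan}. It is avoided there and in \cite{le,palasamudram} by using other algorithms, based for example on clamping states, damping the iterates, or solving a sequence of discounted problems.

This work studies Q-learning with no change to its update. We show that small harmonic step sizes succeed with high probability, and that common faster step sizes fail with probability one on a broad class of tasks. For step sizes $c/(k+k_0)$, synchronous updates and $\gamma_B$ near $1$, the worst-case boundary is $(1-\gamma_B)c=1/2$. The same boundary is familiar from discounted Q-learning, where one stays above it to obtain the rate $k^{-1/2}$ \cite{szepesvari,devraj}. Here one has to stay below it.

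The intuition is that a loop of rejecting states never forgets an overestimate. The upward bias of the maximum \cite{thrun}, which is temporary under discounting, becomes permanent. Q-learning is protected if the error left by its zero initialization decays more slowly than the sampling noise. That same error then breaks the ties between waiting and making progress in the correct direction.

\section{Preliminaries}

This section introduces the model and the surrogate reward, and recalls the contraction result for a fixed policy. All norms are maximum norms, and inequalities between vectors are entrywise.

\subsection{MDPs with B\"uchi objectives}

An LTL objective becomes a B\"uchi objective on the product of the environment with a limit-deterministic automaton \cite{sickert}. We work directly with this product.

\begin{definition}
An MDP with B\"uchi objective is a tuple $\mathcal M=(S,A,P,s_{\rm init},B)$. It has finitely many states $S$, finite nonempty action sets $A(s)$, transition probabilities $P(s,a,s')$, an initial state, and accepting states $B\subseteq S$. States outside $B$ are rejecting. A path satisfies the objective if it visits $B$ infinitely often.
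\end{definition}

Let $X$ be the set of pairs $x=(s,a)$ with $a\in A(s)$. A state $s'$ is a successor of $x$ if $P(x,s')>0$. Policies are memoryless and deterministic unless stated otherwise. We write $\mathbb P_\pi(s)$ for the satisfaction probability of $\pi$ from $s$, and $\Ps(s)$ for its maximum. One policy attains $\Ps$ at all states, and memory does not help \cite{baier}. Moreover,
\begin{align}\label{eq:h}
\Ps(s)=\max_a h(s,a),\quad h(x):=\sum_{s'}P(x,s')\Ps(s').
\end{align}
We call $\mathcal M$ a \emph{reachability task} if no transition leaves $B$. Co-safe LTL objectives have this form.

\begin{definition}
A nonempty set $C\subseteq X$ is closed if every successor of a pair in $C$ is the state of some pair in $C$. An end component is a closed set whose transition graph is strongly connected. A closed set is rejecting if all its states are rejecting.
\end{definition}

\subsection{Surrogate reward with undiscounted rejecting states}

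The reward and the discount of \cite{bozkurt} with $\gamma=1$ are
\begin{align*}
(R(s),\Gamma(s))=\begin{cases}(1-\gamma_B,\ \gamma_B)&s\in B\\(0,\ 1)&s\notin B,\end{cases}
\end{align*}
where $0<\gamma_B<1$. A pair inherits $R$ and $\Gamma$ from its state. A path with $N\le\infty$ visits to $B$ has return $1-\gamma_B^N$. Let $V_\pi$ be the expected return and $V^*=\max_\pi V_\pi$. A policy is \emph{optimal} if $V_\pi=V^*$.

We have $V_\pi\downarrow\mathbb P_\pi$ as $\gamma_B\uparrow1$. Since there are finitely many policies, every optimal policy attains $\Ps$ once $\gamma_B$ is close enough to $1$. In a reachability task, $V_\pi=\mathbb P_\pi$ for every $\gamma_B$.

The Bellman optimality operator
\begin{align*}
(TQ)(x)=R(x)+\Gamma(x)\sum_{s'}P(x,s')\max_{a}Q(s',a)
\end{align*}
is monotone and nonexpansive. We use the following facts on positive rewards \cite[Sec.~7.2]{puterman}. An optimal policy exists, the value iterates $T^k0$ increase to a fixed point $Q^*$, and $V^*(s)=\max_aQ^*(s,a)$. It follows that $Q\ge Q^*$ whenever $Q\ge0$ and $Q\ge TQ$. It also follows that $Q^*\ge h$, and that $Q^*\to h$ as $\gamma_B\to1$.

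On a rejecting end component $C$, we have $V^*(s)\ge Q^*(s,a)=\sum_{s'}P(s,a,s')V^*(s')$. Starting from a minimizer of $V^*$ and using strong connectivity, we see that $V^*$ and $Q^*$ take one common value on $C$.

\subsection{Multi-step contraction for a fixed policy}

A bottom strongly connected component (BSCC) of a Markov chain is rejecting if it contains no accepting state.

\begin{lemma}[\cite{source}]\label{lem:source}
In a finite Markov chain, restrict the matrix $\Gamma(s)P(s,s')$ to the states outside rejecting BSCCs. Then some power of this matrix has norm less than $1$.
\end{lemma}

We will use it through the following consequence.

\begin{lemma}\label{lem:cert}
Let $U\ge0$ satisfy $U\le R+\Gamma P_\pi U$, with strict inequality wherever $U>0$. Then $U\le V_\pi$.
\end{lemma}
\begin{proof}
At a maximizer of $U$ on a rejecting BSCC, the inequality cannot be strict. So $U=0=V_\pi$ on these BSCCs. On the other states, $U-V_\pi\le H^k(U-V_\pi)\to0$, where $H$ is the matrix in Lemma~\ref{lem:source}.
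\end{proof}

\section{Problem Formulation and main result}

This section defines the learning algorithm, explains why the argument for a fixed policy does not apply to it, and states our results.

\subsection{Q-learning update}

Start from $Q_0=0$ and write $V_t(s)=\max_aQ_t(s,a)$. At step $t\ge1$, a \emph{schedule} selects a set $X_t\subseteq X$, using the past and possibly its own randomness. For each $x\in X_t$, a fresh successor $s'\sim P(x,\cdot)$ is drawn and
\begin{align}\label{eq:q}
Q_t(x)={}&(1-\alpha_k)Q_{t-1}(x)\notag\\&+\alpha_k\big(R(x)+\Gamma(x)V_{t-1}(s')\big),
\end{align}
where $k=N_t(x)$ counts the updates of $x$ up to step $t$. The other entries are unchanged. Throughout, every pair is updated infinitely often almost surely, and
\begin{align*}
0<\alpha_k\le1,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty .
\end{align*}

Let $\mathcal F_t$ contain the history up to step $t$ and the choice of $X_{t+1}$. The schedule is \emph{synchronous} if $X_t=X$ for all $t$. It is \emph{persistently exploring} if there are $L$ and $\eta>0$ such that, given any $\mathcal F_t$, each pair is updated in the next $L$ steps with probability at least $\eta$. For example, suppose all states are reachable. Then this holds along episodes of a fixed length at least $|S|$, in which a uniformly random action replaces the greedy one with a fixed positive probability.

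\subsection{Open question on the convergence of Q-learning}

A policy is \emph{greedy} at step $t$ if it maximizes $Q_t(s,\cdot)$ at every state. A run \emph{learns the objective} if, for all large $t$, every greedy policy attains $\Ps$ at every state.

For a fixed policy, zero initialization keeps the rejecting BSCCs at their correct value $0$. In \eqref{eq:q}, a rejecting end component also receives noisy values from the actions that leave it. In addition, its own actions tie with the best exit under $Q^*$. Thus even $Q_t\to Q^*$ does not by itself imply that the objective is learned.

\begin{quote}
\textbf{Problem Formulation:} For the update \eqref{eq:q} started from zero, find step sizes for which Q-learning converges to $Q^*$ or learns the objective, and step sizes for which it does not.
\end{quote}

\subsection{Overview on main result}

Our first result locates the threshold for harmonic step sizes.

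\begin{theorem}\label{thm:threshold}
For every MDP $\mathcal M$ there is $\gamma_0<1$ such that the following holds for $\gamma_B\in[\gamma_0,1)$, synchronous updates, and $\alpha_k=c/(k+k_0)$ with $k_0\ge0$.
\begin{itemize}
\item[(a)] If $(1-\gamma_B)c<1/2$, the probability of learning the objective tends to $1$ as $k_0\to\infty$.
\item[(b)] For fixed $c$ and $k_0$, for example $\alpha_k=1/k$, this probability tends to $1$ as $\gamma_B\to1$.
\item[(c)] Suppose $\mathcal M$ is a reachability task with a rejecting end component on which $0<\Ps<1$. If $(1-\gamma_B)c>1/2$, this probability is $0$ for every $k_0$.
\end{itemize}
\end{theorem}

The polynomial step sizes recommended for discounted problems \cite{evendar} also fail, for every $\gamma_B$ and with sampling along trajectories.

\begin{theorem}\label{thm:fail}
Suppose $0<\mathbb P_\pi(s_0)<1$ for an optimal policy $\pi$ and a state $s_0$ of a rejecting end component. Let the schedule be persistently exploring, and let $\alpha_k=\Theta(k^{-\omega})$ with $1/2<\omega<1$. Then, almost surely,
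\begin{itemize}
\item $Q_t$ converges to a fixed point of $T$ other than $Q^*$;
\item there is a state with $V^*>0$ from which, for all large $t$, no greedy policy ever visits $B$.
\end{itemize}
If also $\Ps>0$ on $B$, the objective is learned with probability $0$.
\end{theorem}

In Theorem~\ref{thm:threshold}, the parameters needed for a given confidence depend on the transition probabilities. A smaller $c$ gives a confidence bound without this dependence. Let $n_P\le|X||S|$ be the number of $(x,s')$ with $0<P(x,s')<1$. Let $U_t(s)=\max_{u\le t}V_u(s)$, and let the \emph{record policy} $\hat\pi_t$ choose at $s$ an action that attained $U_t(s)$.

\begin{theorem}\label{thm:uniform}
Let $\alpha_k=c/k$ with $0<c\le1/8$. For every MDP, every $\gamma_B$ and every schedule, the following hold together with probability at least $1-4cn_P$.
\begin{itemize}
\item[(a)] $Q_t\le Q^*$ for all $t$, and $Q_t\to Q^*$.
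\item[(b)] $V_t\le V_{\hat\pi_t}$ for all $t$, and $\hat\pi_t$ is optimal for all large $t$.
\item[(c)] If the schedule is synchronous, every greedy policy is optimal for all large $t$.
\end{itemize}
\end{theorem}

By (b), the table itself is a lower confidence bound, valid at all times, on the surrogate value of an explicit policy. These results give no bound on when the policy becomes optimal. Section~\ref{sec:case} shows that no step-size sequence can make the failure probability zero.

\section{Slow convergence from below and proof of the main result}

This section proves the three theorems. We first remove the noise from the update. We then show that slow convergence from below orders the actions correctly, and that fast convergence forces an overshoot.

\subsection{Pathwise properties of the update}

Put $a_t(x)=\alpha_{N_t(x)}$ if $x\in X_t$, and $a_t(x)=0$ otherwise. Let $w_t(x)$ be the sampled target in \eqref{eq:q} minus its conditional mean $(TQ_{t-1})(x)$, and zero if $x\notin X_t$. All iterates and targets lie in $[0,1]$. So $\sum_ta_tw_t$ is a martingale bounded in $L^2$, and its tail $\xi_t=\sum_{u>t}a_uw_u$ tends to zero almost surely. The corrected iterate $\tQ_t=Q_t+\xi_t$ satisfies
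\begin{align}
\tQ_t&=(1-a_t)\tQ_{t-1}+a_t(TQ_{t-1}+\xi_{t-1})\notag\\
&=(1-a_t)\tQ_{t-1}+a_t(T\tQ_{t-1}+e_t),\label{eq:tilde}
\end{align}
where $\|e_t\|\le2\|\xi_{t-1}\|$.

\begin{lemma}\label{lem:basic}
(i) $\|Q_t\|\le(1-\gamma_B)t$, and $Q_t(x)=0$ if $Q^*(x)=0$.
(ii) For a rejecting closed set $C$, $\min_CQ_t$ is nondecreasing in $t$.
(iii) Almost surely, $\lQ=\liminf Q_t$ and $\uQ=\limsup Q_t$ satisfy $\lQ\ge T\lQ$, $\lQ\ge Q^*$ and $\uQ\le T\uQ$.
\end{lemma}
\begin{proof}
Part (i) follows by induction, since $Q^*(x)=0$ forces $R(x)=0$ and $V^*=0$ at all successors of $x$. For (ii), every target of a pair in $C$ is at least $\min_CQ_{t-1}$. For (iii), use \eqref{eq:tilde} and $\sum_ta_t(x)=\infty$ to get $\lQ\ge\liminf TQ_t\ge T\lQ$, and likewise for $\uQ$.
\end{proof}

For synchronous updates with $\alpha_k=c/(k+k_0)$, we need a rate for $\xi_t$. Let $0\le\beta<1/2$ and $n_1=t_1+k_0\ge1$. The martingale $\sum_{u>t_1}((u+k_0)/n_1)^\beta\alpha_uw_u(x)$ has variance at most $c^2/((1-2\beta)n_1)$. Doob's inequality and summation by parts give
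\begin{align}\label{eq:noise}
\mathbb E\sup_{t\ge t_1}\Big(\frac{t+k_0}{n_1}\Big)^{2\beta}\|\xi_t\|^2\le\frac{16|X|c^2}{(1-2\beta)n_1}.
\end{align}
In particular, almost surely $\xi_t=O(t^{-\beta})$ for every $\beta<1/2$.

\subsection{Greedy actions under slow convergence}

\begin{lemma}\label{lem:slow}
Let the updates be synchronous with $\alpha_k=c/(k+k_0)$. The following holds on almost every run. Suppose $Q_t\to Q^\infty=TQ^\infty$. Suppose that for some $X'\subseteq X$ and $0<\beta<\beta'<1/2$,
\begin{align*}
\liminf t^\beta(Q^\infty-Q_t)&>0&&\text{on }X',\\
Q^\infty-Q_t&=O(t^{-\beta'})&&\text{off }X'.
\end{align*}
Then $Q_t<TQ_t$ on $X'$ for all large $t$.
\end{lemma}
\begin{proof}
Let $D_t=Q^\infty-\tQ_t$ on $X'$, and $D_t=0$ elsewhere. Let $A^\infty(s)$ be the maximizers of $Q^\infty(s,\cdot)$, and define
\begin{align*}
\Phi(D)(x)=\Gamma(x)\sum_{s'}P(x,s')\min_{a\in A^\infty(s')}D(s',a).
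\end{align*}
This map is monotone, nonexpansive and positively homogeneous. For large $t$, all greedy actions lie in $A^\infty$, so
\begin{align}\label{eq:tangent}
Q^\infty-TQ_t=\Phi(Q^\infty-Q_t)=\Phi(D_t)+O(t^{-\beta'}).
\end{align}
Put $\kappa=\beta'-\beta$ and $\Psi_t=(1-\alpha_t)I+\alpha_t\Phi$. By \eqref{eq:tilde} and the lower bound on $D_t$, we have entrywise on $X'$
\begin{align}\label{eq:mult}
D_t=\Psi_t(D_{t-1})\big(1+O(t^{-1-\kappa})\big).
\end{align}
Let $r_t=\Phi(D_t)/D_t$ on $X'$, and $m_t=\max r_t$. We show in three steps that $\lim m_t<1$.

\emph{Step 1: $m_t$ converges.} Abbreviate $r=r_{t-1}(x)$, $m=m_{t-1}$ and $\alpha=\alpha_t$. By \eqref{eq:mult}, monotonicity and homogeneity, $r_t(x)$ is at most $1+O(t^{-1-\kappa})$ times
\begin{align*}
r\,\frac{1-\alpha+\alpha m}{1-\alpha+\alpha r}=r+\frac{\alpha r}{1-\alpha+\alpha r}(m-r)\le m .
\end{align*}
The errors are summable, so $m_t$ has a finite limit $m_\infty$. For a constant $K$, we also obtain
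\begin{align}\label{eq:ratio}
r_t\le(1-K\alpha_t)r_{t-1}+K\alpha_tm_\infty+o(\alpha_t).
\end{align}

\emph{Step 2: there is an integer $J$ with $D_{Jt}\le D_t/2$ for all large $t$.} Since $r_t$ is bounded, $D_u=D_{J(t-1)}(1+O(1/t))$ for $J(t-1)\le u\le Jt$. The same then holds for $\Phi(D_u)$. The step sizes of these $J$ updates sum to $\alpha_t+O(t^{-2})$. Summing the increments in \eqref{eq:mult} gives
\begin{align*}
D_{Jt}=\Psi_t(D_{J(t-1)})\big(1+O(t^{-1-\kappa})\big),
\end{align*}
uniformly in $J$. Compare this with \eqref{eq:mult}. As $\Psi_t$ is monotone and homogeneous, $\max_{X'}D_{Jt}/D_t$ grows by at most a factor $1+O(t^{-1-\kappa})$ at step $t$. The product of these factors is bounded uniformly in $J$. At a fixed large $t$, the ratio tends to $0$ as $J\to\infty$. This proves the claim.

\emph{Step 3: $m_\infty<1$.} Choose $\kappa'\in(0,1)$ with $J^{-c\kappa'}>1/2$. By \eqref{eq:mult} and Step 2, for large $t$ each $x\in X'$ has a time $u\in[t,Jt)$ with $r_u(x)\le1-\kappa'$. Suppose $m_\infty\ge1$. Iterating \eqref{eq:ratio} from $u$ gives
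\begin{align*}
r_{Jt}(x)\le m_\infty-\kappa'J^{-Kc}+o(1)
\end{align*}
for every $x\in X'$. This contradicts $m_{Jt}\to m_\infty$.

Finally, \eqref{eq:tangent} gives $TQ_t-Q_t\ge(1-m_t)D_t-O(t^{-\beta'})$ on $X'$, which is positive for large $t$.
\end{proof}

\subsection{Contraction on pairs that cannot satisfy the objective}

Let $X^0=\{x:h(x)=0\}$. By \eqref{eq:h}, all pairs at a successor of a pair in $X^0$ are again in $X^0$. Thus $T$ acts on $X^0$ by itself. These pairs may still collect reward and may overshoot. We show that their Bellman residual decays at a rate independent of $\gamma_B$.

\begin{lemma}\label{lem:dead}
There are $K$ and $\lambda_0\in(0,1]$, depending only on $\mathcal M$, with the following property. Let the updates be synchronous with $\alpha_t\le1/2$ for $t>t_1$. Put $\tau_t=\sum_{t_1<u\le t}\alpha_u$ and $\mathrm{res}_t=\max_{X^0}|T\tQ_t-\tQ_t|$. Then, for $t\ge t_1$,
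\begin{align*}
\mathrm{res}_t\le Ke^{-\lambda_0\tau_t}\Big(\mathrm{res}_{t_1}+\sum_{t_1<u\le t}\alpha_ue^{\lambda_0\tau_u}\|e_u\|\Big).
\end{align*}
\end{lemma}
\begin{proof}
All vectors in this proof are restricted to $X^0$, and all constants depend only on $\mathcal M$. We first show that any $Q$ with $\|TQ-Q\|\le z$ is within $K_0z$ of a fixed point.

Write $V(s)=\max_aQ(s,a)$ for states with $\Ps=0$. Each maximal end component $C$ among these states is rejecting. Let $v_C$ be the minimum of $V$ on $C$, and let $\varepsilon$ be the smallest positive transition probability. For $(s,a)\in C$ with successor $s'$,
\begin{align*}
\varepsilon\,(V(s')-v_C)\le V(s)-v_C+z .
\end{align*}
By strong connectivity, $V$ and $Q$ are within $O(z)$ of $v_C$ on $C$.

Collapse each $C$ to one state, delete the pairs in $C$, and add an action that stops with payoff $v_C$. The collapsed MDP has no end component. So all its policies stop within a bounded expected time, even without discounting. Its Bellman operator is therefore a contraction in a weighted maximum norm, uniformly in $\gamma_B$. The remaining entries of $Q$ have residual $O(z)$ for this operator, so they are within $O(z)$ of its fixed point. Give the pairs in $C$ the value of the collapsed state. This produces the required fixed point of $T$.

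Next we use the following bound \cite{csv}. If $T$ is a nonexpansive self-map of a convex set of diameter $d$ in a normed space, and $y_k=(1-\alpha_k)y_{k-1}+\alpha_kTy_{k-1}$, then
\begin{align*}
\|Ty_n-y_n\|\le d\Big(\pi\sum_{k\le n}\alpha_k(1-\alpha_k)\Big)^{-1/2}.
\end{align*}
Apply it to the ball of radius $K_0z$ around the fixed point. Without errors, the residual stays below $2K_0z$. It is at most $z/2$ once the step sizes sum to a constant $\tau^\circ$.

Split time into windows whose step sizes sum to between $\tau^\circ$ and $\tau^\circ+1$. In each window, compare \eqref{eq:tilde} with the error-free iteration from the same starting point. By nonexpansiveness, their residuals differ by at most $2\sum\alpha_u\|e_u\|$, summed over the window. Iterating over the windows proves the lemma.
\end{proof}

\subsection{Overshoot under fast convergence}

In this subsection, $C$ is a rejecting end component with a state $s_0$, and $\pi$ is an optimal policy with $0<\mathbb P_\pi(s_0)<1$. Then $0<V^*(s_0)<1$.

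Some pair $x^\circ$ that $\pi$ reaches from $s_0$ has successors with different values of $V^*$. Otherwise, $1-V^*(s)=\Gamma(s)(1-V^*(s'))$ would hold along every transition. Each path from $s_0$ would then visit $B$ a bounded number of times, contrary to $\mathbb P_\pi(s_0)>0$.

Define a randomized policy $\mu$. At the states of $C$, it takes a uniformly random action of $C$ with probability $1/2$. In all other cases it follows $\pi$. Let $X^\mu$ be the pairs that $\mu$ uses at states with $V^*>0$. Each of them satisfies $Q^*(s,a)=V^*(s)$. On $X^\mu$, put
\begin{align*}
H(x,(s',a'))=\Gamma(x)P(x,s')\mu(a'\mid s').
\end{align*}
Every pair in $X^\mu$ can reach $B$ under $\mu$. So Lemma~\ref{lem:source}, applied to the chain of pairs, shows that the spectral radius $\rho(H)$ is less than $1$. Also, every pair of $C$ has a path to $x^\circ$ in the graph of $H$. We treat two cases together:
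\begin{itemize}
\item[(A)] The schedule is persistently exploring, and $\alpha_k=\Theta(k^{-\omega})$ with $1/2<\omega<1$.
\item[(B)] The schedule is synchronous, $\alpha_k=c/(k+k_0)$, and $c(1-\rho(H))>1/2$. Here we set $\omega=1$.
\end{itemize}

Let $t_0=1$, $t_{i+1}=t_i+\lceil t_i^\omega\rceil$ and $\nu_i=t_i^{-\omega/2}$. Block $i$ consists of the steps in $(t_i,t_{i+1}]$. Call it \emph{regular} if every pair has at least $\eta't_i$ updates before it and at least $\eta't_i^\omega$ updates in it. For a small constant $\eta'>0$, Azuma's inequality on windows of $L$ steps gives, for each fixed $t$,
\begin{align}\label{eq:regular}
\Pr(\text{block $i$ is not regular}\mid\mathcal F_t)\le e^{-\Omega(t_i^\omega)}
\end{align}
for large $i$. So almost surely all late blocks are regular. In such a block, $a_t(x)=O(\nu_i^2)$, and the sum of $a_t(x)$ lies between two positive constants $\ell_1$ and $\ell_2$.

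The next proof is a change of measure, as in statistical lower bounds. The iterates follow a small improvement of the MDP before the samples can tell that improvement from noise.

\begin{lemma}\label{lem:over}
In cases (A) and (B), almost surely there is a time at which $Q_t>Q^*$ on all of $C$.
\end{lemma}
\begin{proof}
\emph{Step 1: a perturbed MDP.} Let $\bar v$ and $v>0$ be the mean and variance of $V^*(s')$ under $P(x^\circ,\cdot)$. For small $\delta\ge0$, change the transitions of $x^\circ$ to
\begin{align*}
P^\delta(x^\circ,s')=P(x^\circ,s')\big(1+\delta(V^*(s')-\bar v)\big).
\end{align*}
Let $H^\delta$ be the corresponding matrix. Put $f=\Gamma(x^\circ)v\mathbf 1_{x^\circ}$ and $u^\delta=(I-H^\delta)^{-1}f$. Then $u^\delta\to u^0$ as $\delta\to0$, and $u_*:=\min_Cu^0>0$.

Choose $\lambda\in(\rho(H),1)$, with $c(1-\lambda)>1/2$ in case (B). The vector $g=\sum_{k\ge0}\lambda^{-k}H^k\mathbf 1$ satisfies $g\ge\mathbf 1$ and $H^\delta g\le\lambda g$ for all small $\delta$.

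Under $P^\delta$, the mean target on $X^\mu$ is at least $Q^*+H^\delta(Q_{t-1}-Q^*)+\delta f$. This holds because a maximum dominates the average under $\mu$. Hence $F_t=Q^*+\delta u^\delta-Q_t$ satisfies
\begin{align}\label{eq:F}
F_t\le(1-a_t)F_{t-1}+a_t(H^\delta F_{t-1}-w_t^\delta),
\end{align}
where $w^\delta_t$ is the centered sampling noise under $P^\delta$.

\emph{Step 2: contraction over a block.} Let $d_i^\delta=\max_xF_{t_i}(x)^+/g(x)$. Let $M_t$ be the partial sums of $a_tw^\delta_t$ within block $i$. Put $Z_i=\max_t\|M_t\|$ if every pair has at least $\eta't_i$ earlier updates, and $Z_i=0$ otherwise. Doob's inequality gives $\mathbb E[Z_i\mid\mathcal F_{t_i}]=O(\nu_i)$, uniformly in $\delta$.

In a regular block, $\hat F_t=F_t+M_t-2Z_ig/(1-\lambda)$ satisfies \eqref{eq:F} without the noise term. It starts below $d_i^\delta g$, so it stays below $d_i^\delta g$. Each update therefore averages it with a value at most $\lambda d_i^\delta g$. This gives
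\begin{align}\label{eq:block}
d_{i+1}^\delta\le q\,d_i^\delta+3Z_i/(1-\lambda)
\end{align}
with $q=\lambda+(1-\lambda)e^{-\ell_1}<1$. In case (B), the bound on $\hat F_t$ shrinks by $1-(1-\lambda)\alpha_t$ at every step. The product over a block tends to $2^{-c(1-\lambda)}$, so we can take $q<2^{-1/2}$ for large $i$. In both cases, $q<\lim\nu_{i+1}/\nu_i$.

From now on, condition on $\mathcal F_t$ for a fixed $t$. Apply \eqref{eq:block} with $\delta=0$, and use \eqref{eq:regular} and $d^0_i\le1$. For large $i$ we get $\mathbb Ed_i^0\le K_1\nu_i$, where $K_1$ does not depend on $t$ or on the history.

\emph{Step 3: change of measure.} Let $\Pr'$ be the law of the run in which $P^\delta$, with $\delta=K\nu_i$, is used in blocks $i,\dots,i+J-1$ only. We choose $K$ and $J$ below. If these blocks are regular, \eqref{eq:block} gives $d^\delta_{i+J}\le q^J\delta\|u^\delta\|+W$, where
\begin{align*}
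W=d_i^0+\frac3{1-\lambda}\sum_{j=0}^{J-1}q^{J-1-j}Z_{i+j}.
\end{align*}
For large $i$, the mean of $W$ under $\Pr'$ is at most $K_2\nu_i$, with $K_2$ independent of $K$ and $J$. Choose $J$ and $K$ so that
\begin{align*}
q^J\|u^0\|\|g\|\le u_*/4,\qquad4K_2\|g\|\le Ku_*/4 .
\end{align*}
If the blocks are regular and $W\le4K_2\nu_i$, then $Q_{t_{i+J}}-Q^*\ge\delta(u_*/2-o(1))>0$ on $C$.

Let $\mathcal A$ be the event that one of these blocks is not regular or that $Q_{t_{i+J}}>Q^*$ on $C$. Markov's inequality gives $\Pr'(\mathcal A)\ge3/4$. The blocks contain at most $2^{J+1}t_i^\omega$ steps. Each step multiplies the second moment of the likelihood ratio by at most $1+\delta^2$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Pr(\mathcal A)\ge\tfrac9{16}\exp(-2^{J+1}K^2).
\end{align*}
Let $i\to\infty$ and use \eqref{eq:regular}. The event in the lemma then has conditional probability at least this constant, given any $\mathcal F_t$. L\'evy's zero--one law completes the proof.
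\end{proof}

\begin{lemma}\label{lem:conv}
In cases (A) and (B), $Q_t$ converges almost surely to a fixed point of $T$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(iii), it suffices to show $\uQ=\lQ$. Suppose $\Delta=\max(\uQ-\lQ)>0$. Among the pairs attaining $\Delta$, let $Y$ be those with the largest value of $\uQ$, and call this value $m$.

Let $x\in Y$. The inequality $\Delta\le(T\uQ-T\lQ)(x)$ forces $\Gamma(x)=1$. It also forces every maximizer of $\uQ(s',\cdot)$ at a successor $s'$ to attain $\Delta$. So $\max_a\uQ(s',a)\le m$, and $m\le(T\uQ)(x)$ gives equality. Thus every pair at $s'$ either lies in $Y$ or has $\uQ<m$.

In particular, the targets of pairs in $Y$ are at most $m+o(1)$. Within a late block, the gap $m-Q_t(y)$ of a pair $y\in Y$ therefore remains at least $e^{-2\ell_2}$ times its initial value, up to $o(1)$.

Take times along which $Q_t(x)\to m$, lying in blocks $i_n$. Pass to a subsequence on which $Q_{t_{i_n-j}}$ converges for each $j\ge0$. Let $Y_j$ be the pairs in $Y$ for which this limit is $m$. By the gap estimate, $x\in Y_0$ and $Y_j\subseteq Y_{j+1}$.

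We claim that every successor $s'$ of a pair $y\in Y_j$ has a pair in $Y_{j+1}$. Otherwise, the gap estimate gives $V_t(s')\le m-\kappa$ throughout block $i_n-j-1$, for some $\kappa>0$ and all large $n$. Then \eqref{eq:tilde} gives
\begin{align*}
Q_{t_{i_n-j}}(y)\le m-(1-e^{-\ell_1})\kappa P(y,s')+o(1),
\end{align*}
contrary to $y\in Y_j$.

For some $j$ we have $Y_j=Y_{j+1}$, and this set is rejecting and closed. Lemma~\ref{lem:basic}(ii) gives $\lQ\ge m$ on it. This contradicts $\lQ=m-\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail} and Theorem~\ref{thm:threshold}(c)}

Consider case (A) or (B). By Lemmas~\ref{lem:basic}, \ref{lem:over} and \ref{lem:conv}, $Q_t$ converges to a fixed point $Q^\infty$ that exceeds $Q^*$ on $C$. Put $V^\infty(s)=\max_aQ^\infty(s,a)$. Let $S'$ be the set of states attaining $\Delta=\max(V^\infty-V^*)>0$.

For large $t$, a greedy action $a$ at $s\in S'$ also maximizes $Q^\infty(s,\cdot)$. Hence
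\begin{align*}
\Delta&\le(Q^\infty-Q^*)(s,a)\\&=\Gamma(s)\sum_{s'}P(s,a,s')(V^\infty-V^*)(s').
\end{align*}
So $s$ is rejecting and all successors lie in $S'$. No greedy policy visits $B$ from $S'$, while $V^*>0$ on $S'$ by Lemma~\ref{lem:basic}(i). Thus $B$ is reachable from $S'$. If $\Ps>0$ on $B$, then also $\Ps>0$ on $S'$. Case (A) now gives Theorem~\ref{thm:fail}.

In a reachability task, $\pi$ can be chosen independently of $\gamma_B$, and $H$ is block triangular. Its accepting block has spectral radius $\gamma_B$. Its rejecting block has a spectral radius $\rho_0<1$ that does not depend on $\gamma_B$. Taking $\gamma_0\ge\rho_0$ gives $\rho(H)=\gamma_B$. Case (B) then gives Theorem~\ref{thm:threshold}(c). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:threshold}(a) and (b)}

If $h=0$, every policy attains $\Ps$. Otherwise, let $h_*$ be the smallest positive entry of $h$. Call an action \emph{preserving} if $h(s,a)=\Ps(s)$. Let $d_*$ be the smallest positive value of $\Ps(s)-h(s,a)$, or $1$ if there is none. Below, $K$ denotes constants that depend only on $\mathcal M$.

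\emph{Step 1: parameters.} With $\lambda_0$ from Lemma~\ref{lem:dead}, choose
\begin{align*}
1-\gamma_B\le b<\theta<\min\{\lambda_0/2,\ 1/(2c)\}.
\end{align*}
In (a), this is possible if $\gamma_0>1-\lambda_0/2$. In (b), we fix $b$ and $\theta$ first and then take $\gamma_B\ge1-b$.

Let $t_1$ be a time after which $\alpha_t\le1/2$ and $\sum\alpha_t^2\le1$. Define $\tau_t$ as in Lemma~\ref{lem:dead}, and put
\begin{align*}
\zeta=1-\gamma_B+\|Q_{t_1}\|,\qquad\Xi=\sup_{t\ge t_1}e^{\theta\tau_t}\|\xi_t\|.
\end{align*}
By \eqref{eq:noise} with $\beta=c\theta$, we have $\Xi\to0$ in probability as $t_1+k_0\to\infty$, uniformly in $\gamma_B$. We will show that the objective is learned almost surely on the event
\begin{align}\label{eq:small}
\|Q^*-h\|+\zeta+\frac{\Xi}{\theta(\theta-b)}\le\eta_0,
\end{align}
where $\eta_0>0$ depends only on $\mathcal M$.

This proves both parts. For (a), take $t_1=0$, choose $\gamma_0$ so that the first two terms sum to at most $\eta_0/2$, and let $k_0\to\infty$. For (b), first choose $t_1$ so that the last term is at most $\eta_0/2$ with the desired probability. Then let $\gamma_B\to1$, which gives $\zeta\to0$ by Lemma~\ref{lem:basic}(i).

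\emph{Step 2: the candidate limit.} We have $\mathrm{res}_{t_1}\le2(\zeta+\Xi)$. Lemma~\ref{lem:dead} then gives $\mathrm{res}_t\le K(\zeta e^{-\lambda_0\tau_t}+\Xi e^{-\theta\tau_t})$. Summing the increments in \eqref{eq:tilde} shows that $Q_t$ has a limit $Q^0$ on $X^0$, and that
\begin{align}\label{eq:z}
z_t&:=\max_{X^0}|\tQ_t-Q^0|+\|e_{t+1}\|\notag\\&\le K\big(\zeta e^{-\lambda_0\tau_t}+\theta^{-1}\Xi e^{-\theta\tau_t}\big).
\end{align}
This limit is a fixed point on $X^0$. Extend it by zero to $X$. Then $T^kQ^0$ increases to a fixed point $Q^\infty$, which agrees with $Q^0$ on $X^0$. It satisfies $Q^*\le Q^\infty\le Q^*+\|Q^0\|$. Since $\lQ\ge Q^0$ and $\lQ\ge T\lQ$, we also have $\lQ\ge Q^\infty$.

For small enough $\eta_0$, \eqref{eq:small} and \eqref{eq:z} imply
\begin{gather}
h\le Q^\infty\le h+d_*/2,\qquad\|\tQ_{t_1}\|\le h_*/2,\label{eq:near}\\
\sum_{t>t_1}\alpha_te^{b\tau_t}z_{t-1}\le h_*/12.\label{eq:sum}
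\end{gather}

\emph{Step 3: a slowly rising upper bound.} Put $V^\infty(s)=\max_aQ^\infty(s,a)$. By \eqref{eq:near}, every action satisfies
\begin{align}\label{eq:gap}
V^\infty(s)-Q^\infty(s,a)\ge\tfrac12\big(\Ps(s)-h(s,a)\big).
\end{align}
For $0\le\vartheta\le1/2$, it follows that $\max_a(Q^\infty-\vartheta h)(s,a)\le V^\infty(s)-\vartheta\Ps(s)$. Therefore
\begin{align}\label{eq:barrier}
T(Q^\infty-\vartheta h)\le Q^\infty-\gamma_B\vartheta h .
\end{align}
Define $\vartheta_{t_1}=1/2$ and
\begin{align*}
\vartheta_t=(1-b\alpha_t)\vartheta_{t-1}-\alpha_tz_{t-1}/h_* .
\end{align*}
We have $\prod_{t_1<u\le t}(1-b\alpha_u)\ge e^{-b\tau_t-1}$. So \eqref{eq:sum} gives $\frac14e^{-b\tau_t-1}\le\vartheta_t\le\frac12$.

We claim that $\tQ_t\le Q^\infty-\vartheta_th$ off $X^0$ for all $t\ge t_1$. At $t_1$, this follows from \eqref{eq:near}. If it holds at $t-1$, then \eqref{eq:barrier} and the definition of $z_{t-1}$ give
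\begin{align*}
T\tQ_{t-1}+e_t\le Q^\infty-\gamma_B\vartheta_{t-1}h+z_{t-1}.
\end{align*}
Substituting this into \eqref{eq:tilde} proves the claim at $t$.

\emph{Step 4: the greedy policy.} We now have $Q_t\to Q^\infty$. Since $e^{-\tau_t}=\Theta(t^{-c})$, Lemma~\ref{lem:slow} applies with $X'=X\setminus X^0$, $\beta=cb$ and $\beta'=c\theta$. So $Q_t<TQ_t$ off $X^0$ for large $t$.

Let $\pi$ be greedy at a large $t$. By \eqref{eq:gap}, it uses only preserving actions, so $\Ps=P_\pi\Ps$. Thus $\Ps$ is constant on each BSCC of $\pi$. If this constant were positive on a rejecting BSCC, then $V_t<P_\pi V_t$ would hold throughout it. This is impossible at a maximizer of $V_t$.

Hence $\Ps$ is a bounded martingale along paths and vanishes on rejecting BSCCs. So $\Ps(s)$ is at most the probability of entering an accepting BSCC, which is $\mathbb P_\pi(s)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:uniform}}

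Put $\Pi_k=\prod_{j\le k}(1-\alpha_j)$ and $b_j=\alpha_j/\Pi_j$. After $k$ updates of a pair, its $j$th target has weight $\Pi_kb_j$. These weights sum to $1-\Pi_k$. We show that with high probability no successor ever receives as much weight as its true probability.

\begin{lemma}\label{lem:under}
Let $\alpha_k=c/k$ with $c\le1/8$. Let $I_1,I_2,\dots$ be independent Bernoulli variables with mean $p>0$. With probability at least $1-4c$, there is $y>0$ such that
\begin{align}\label{eq:under}
\Pi_k\sum_{j\le k}b_jI_j\le(1-y\Pi_k)\,p\quad\text{for all }k\ge0.
\end{align}
\end{lemma}
\begin{proof}
The claim is equivalent to $\inf_kY_k>0$ for the martingale $Y_k=p-\sum_{j\le k}b_j(I_j-p)$.

Put $G_k=\sum_{j>k}(\Pi_kb_j)^2$, so that $G_{k-1}=(c^2+k^2G_k)/(k-c)^2$. For $k\ge1$,
\begin{align*}
\frac{(k-c)^2}{k}-\frac{k^2}{k+1}\ge\frac k{k+1}-2c\ge\frac14 .
\end{align*}
So $G_k\le4c^2/(k+1)$ implies $G_{k-1}\le4c^2/k$. Backward induction on truncated sums gives $G_k\le4c^2/(k+1)$ for all $k\ge0$.

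Let $n=\lfloor2c/p\rfloor$. Except with probability $np\le2c$, we have $I_1=\dots=I_n=0$, and then $Y_k=p/\Pi_k$ for $k\le n$. By Kolmogorov's inequality, the later increments bring $\inf_k Y_k$ to zero or below with probability at most $G_n/p\le2c$.
\end{proof}

The successive samples of each pair $x$ are independent with law $P(x,\cdot)$. Apply Lemma~\ref{lem:under} to the indicator of each successor. If $P(x,s')=1$, then \eqref{eq:under} holds surely with $y=1$. So with probability at least $1-4cn_P$, it holds for all transitions with a common $y>0$.

On this event, group the targets of $x$ by their successor. For all $u\le t$,
\begin{align}\label{eq:record}
Q_u(x)\le{}&(1-y\Pi_{N_u(x)})\notag\\&\times\Big(R(x)+\Gamma(x)\sum_{s'}P(x,s')U_t(s')\Big).
\end{align}
Apply this at the pair and time that attained $U_t(s)$. Then $U_t$ and $\hat\pi_t$ satisfy the hypothesis of Lemma~\ref{lem:cert}, so
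\begin{align*}
V_t\le U_t\le V_{\hat\pi_t}\le V^*.
\end{align*}
Now \eqref{eq:record} gives $Q_t(x)\le(1-y\Pi_{N_t(x)})Q^*(x)$. With Lemma~\ref{lem:basic}(iii), this proves (a). Since $V_t\to V^*$ and there are finitely many policies, (b) follows.

For synchronous updates, $\Pi_t=\Theta(t^{-c})$. Lemma~\ref{lem:slow} applies with $X'=\{Q^*>0\}$ and $\beta=c$, as $Q_t=0$ off $X'$. For large $t$, Lemma~\ref{lem:cert} then gives $V_t\le V_\pi$ for every greedy $\pi$. This proves (c). \hfill$\blacksquare$

\begin{remark}
Theorem~\ref{thm:fail} needs some assumption on end components. Suppose $V^*\in\{0,1\}$ on every rejecting end component. If $\max(\uQ-Q^*)>0$, then $\uQ\le T\uQ$ shows that the maximizers form a rejecting closed set. This set contains an end component, on which $Q_t\le1$ and Lemma~\ref{lem:basic}(i) exclude any excess. So $Q_t\to Q^*$ almost surely, for all admissible step sizes and schedules.
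\end{remark}

\section{Case Study}\label{sec:case}

In this section, we apply the theorems to a three-state MDP, which appears with $p=1/2$ in \cite{cosafe}. The states $s_a$ and $s_r$ are absorbing, and only $s_a$ is accepting. At $s_0$, the action \emph{wait} stays at $s_0$. The action \emph{go} leads to $s_a$ with probability $p\in(0,1)$, and to $s_r$ otherwise. Both actions have $Q^*=p$, but waiting forever has satisfaction probability $0$. We use synchronous updates.

For $\alpha_k=c/(k+k_0)$, the accepting state is learned without noise, and
\begin{align*}
1-V_t(s_a)=\prod_{k\le t}\big(1-(1-\gamma_B)\alpha_k\big)=\Theta\big(t^{-(1-\gamma_B)c}\big).
\end{align*}
This deficit holds $Q_t(s_0,\text{go})$ below $p$, while near the threshold the sampling noise has order $t^{-1/2}$. The two orders agree exactly when $(1-\gamma_B)c=1/2$.

Here $Q^*=h$, the iterates vanish on $X^0$, and $\rho_0=1/2$. So Lemma~\ref{lem:dead} is not needed, and the proof of Theorem~\ref{thm:threshold} works with $\gamma_0=1/2$. For $\gamma_B=0.99$, we obtain the following probabilities.
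\begin{center}
\begin{tabular}{ll}
\hline
Step size $\alpha_k$ & Probability of learning\\
\hline
$k^{-0.8}$ & $0$\\
$1/(1+0.01k)$ & $0$\\
$c/(k+k_0)$, $c<50$ & tends to $1$ as $k_0\to\infty$\\
$c/k$, $c\le1/8$ & at least $1-8c$, for every $p$\\
\hline
\end{tabular}
\end{center}
The second row is the rescaled linear step size $1/(1+(1-\gamma_B)k)$ used for discounted problems \cite{wainwright}. In the first two rows, the greedy policy eventually waits forever, even if $p=0.999$.

No admissible step-size sequence succeeds almost surely on this MDP. If every sample of \emph{go} were $s_a$, then $Q_t(s_0,\text{wait})$ would tend to $1$. So some finite sequence of samples, which has positive probability, lifts this entry above $p$. It never decreases afterwards, by Lemma~\ref{lem:basic}(ii), while $Q_t(s_0,\text{go})\to p$.

\section{Conclusion and future work}

This work answers the question of \cite{source} on Q-learning with undiscounted rejecting states. The usual step-size conditions are not enough, since standard choices that meet them can fail almost surely. Harmonic step sizes keep the protection of zero initialization when they are small. For synchronous updates and $\gamma_B$ near $1$, the worst-case boundary between the two behaviors is $(1-\gamma_B)c=1/2$.

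Three questions remain. We have not treated the boundary value itself. For an individual MDP that is not a reachability task, the threshold may be larger than $1/2$. Finally, our positive results for the greedy policy assume synchronous updates, and for general schedules we have a guarantee only for the record policy.

\end{document}
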